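# Non-support points of prox-regular sets and the limits of the Bishop-Phelps property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic support points of a uniformly prox-regular set are dense in its boundary. We study how large the rest of the boundary can be in a separable infinite-dimensional Hilbert space. For every $r>0$ we construct an $r$-prox-regular set with empty interior whose non-support points contain a translate of every compact set. They also fill, up to finite volume, every translate of a prescribed three-dimensional subspace. Thus Matoušková's theorem that closed convex sets with empty interior are Haar null does not extend to prox-regular sets. The dimension three cannot be lowered. More generally, generic translates of a compact set miss the non-support points of any given uniformly prox-regular set when the compact set has finite two-dimensional Hausdorff measure. This fails, for a suitable prox-regular set, whenever its Hausdorff dimension exceeds two.

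**Keywords.** Prox-regular set, quadratic support point, Bishop-Phelps theorem, Haar null set, Hausdorff dimension, ball separation.

## 1 Introduction

S. Adly, F. Nacry and L. Thibault [1] showed that an $r$-prox-regular subset $S$ of a Hilbert space $X$ is separated from nearby exterior points by the quadratic functionals $\langle x^*,\cdot\rangle-\frac1{2r}\|\cdot\|^2$. They also introduced the corresponding support points and obtained their density in the boundary of $S$, in analogy with the Bishop-Phelps theorem [3]. We ask how far this can be strengthened by saying that the set $\operatorname{nsupp}(S)$ of the remaining boundary points is negligible. Throughout, $X$ is separable and infinite-dimensional.

For a closed convex set $C$ two such strengthenings hold. The set $\operatorname{nsupp}(C)$ is Haar null, by a theorem of E. Matoušková [8], and it is missed by a generic translate of any compact set. We show that both statements fail for prox-regular sets. We construct an $r$-prox-regular set $S$ with empty interior such that $\operatorname{nsupp}(S)$ contains a translate of every compact set. Moreover, countably many translates of $\operatorname{nsupp}(S)$ cover almost all of every affine subspace of finite dimension at least three.

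We then locate the threshold for the second statement. It remains true for all uniformly prox-regular sets when the compact set has finite two-dimensional Hausdorff measure. For each compact set of Hausdorff dimension greater than two, some prox-regular set violates it. For compact sets carrying a probability measure that gives mass comparable to $g(t)$ to all balls of radius $t$ centered in the set, it remains true exactly when $\int_0^1g(t)t^{-3}dt=+\infty$.

The closest earlier work is that of J. Matoušek and E. Matoušková [7] (see also [2, Chapter 6]). They obtained nowhere dense sets of large measure by removing congruent balls from $X$. We borrow from them the idea of making holes at a dense sequence of points, each in a new orthogonal direction. However, the complement of a union of balls need not be prox-regular. We prove that the natural set of this kind cannot even be covered by countably many boundaries of uniformly prox-regular sets. The main new ingredient is a way of merging infinitely many holes while keeping a fixed constant of prox-regularity.

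Section 2 collects the tools. Section 3 contains the construction (Theorem 3.1). The threshold is established in Section 4 (Theorems 4.1 and 4.2), and Section 5 makes the comparison with complements of balls.

## 2 Notation and preliminaries

The letter $X$ denotes a real separable infinite-dimensional Hilbert space, $\mathbb N:=\{1,2,\dots\}$, and $r\in\,]0,+\infty[$. Open and closed balls are written $B(x,\rho)$ and $B[x,\rho]$, and $d_S$ is the distance function from $S$. We write $\lambda_3$ for Lebesgue measure on a three-dimensional affine subspace. The Hausdorff measure $\mathcal H^\alpha$ is defined through sums of $\alpha$-th powers of diameters.

A Borel set is *Haar null* if some Borel probability measure on $X$ vanishes on all its translates. Since such measures are tight, a set containing a translate of every compact set is not Haar null.

### 2.1 Prox-regular sets

A vector $v$ belongs to the *proximal normal cone* $N^P(S;x)$ at $x\in S$ if, for some $\sigma\ge0$,
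$$\langle v,x'-x\rangle\le\sigma\|x'-x\|^2\quad\text{for all }x'\in S.\tag{2.1}$$
When $\|v\|=1$, this gives $d_S(x+tv)=t$ for small $t>0$. If $p$ is a nearest point of $y$ in $S$, then $y-p\in N^P(S;p)$. The following characterization may be taken as the definition of prox-regularity (see [10, 4] and [1, Theorem 2.1]).

**Theorem 2.1** *A nonempty closed set $S\subset X$ is $r$-prox-regular if and only if*
$$\langle v,x'-x\rangle\le\frac{\|v\|}{2r}\|x'-x\|^2\quad\text{for all }x,x'\in S,\ v\in N^P(S;x).\tag{2.2}$$
*In that case each $y$ with $d_S(y)<r$ has a unique nearest point $\operatorname{proj}_S(y)$ in $S$.*

A set is *uniformly prox-regular* if it is $r$-prox-regular for some $r$. A dilation of ratio $\lambda>0$ multiplies the constant $r$ by $\lambda$. Descriptions of prox-regularity through segments go back to J.-P. Vial [13]. We prove the version that we need.

**Lemma 2.1** *Let $S$ be a nonempty closed subset of $X$.*

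*(a) If $d_S(\frac{x+x'}2)\le\frac38\|x-x'\|^2$ for all $x,x'\in S$, then $S$ is $\frac1{10}$-prox-regular.*

*(b) If $S$ is $r$-prox-regular, $m\pm h\in S$ and $\|h\|<r$, then $d_S(m)\le\|h\|^2/r$.*

**Proof.** (a) Let $v$ be a unit vector satisfying (2.1) at $x\in S$. Take $x'\in S$ and set $D:=\|x'-x\|$. We must show $\langle v,x'-x\rangle\le5D^2$, which is clear if $D\ge1/5$.

Otherwise, start from $y_0:=x'$ and choose $y_{n+1}\in S$ within distance $D_n^2/2$ of $(x+y_n)/2$, where $D_n:=\|y_n-x\|$. By induction $D_{n+1}\le\frac35D_n$. Furthermore,
$$\langle v,y_n-x\rangle\le2\langle v,y_{n+1}-x\rangle+D_n^2.$$
It follows that
$$\langle v,x'-x\rangle\le2^n\sigma D_n^2+\sum_{i=0}^{n-1}2^iD_i^2\le\sigma\Big(\frac{18}{25}\Big)^nD^2+\frac{25}7D^2,$$
and we let $n\to\infty$.

(b) Put $d:=d_S(m)\le\|h\|$ and $p:=\operatorname{proj}_S(m)$. Apply (2.2) at $p$ with $v=m-p$ and $x'=m\pm h$. Adding the two inequalities gives $2d^2\le d(d^2+\|h\|^2)/r\le2d\|h\|^2/r$. ■

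### 2.2 Support and non-support points

Following [1], a point $\bar x\in S$ is an *$r$-quadratic support point* of $S$ if it maximizes $\langle u^*,\cdot\rangle-\frac1{2r}\|\cdot\|^2$ over $S$ for some $u^*\ne\bar x/r$. For $r$-prox-regular $S$, the set $\operatorname{supp}_r(S)$ of these points consists of the boundary points having a nonzero proximal normal [1, Proposition 3.1(e)]. We therefore define the set of *non-support points* by
$$\operatorname{nsupp}(S):=\{x\in\operatorname{bdry}S:N^P(S;x)=\{0\}\}.$$

**Remark 2.1** Let $S$ be $r$-prox-regular. For a unit vector $e$ and $n\in\mathbb N$, let $F_{e,n}$ be the set of $x\in S$ having a proximal normal $v$ with $\|v\|\le1$ and $\langle v,e\rangle\ge1/n$. By (2.2) and weak compactness, $F_{e,n}$ is closed. By (2.2) again, its points on any line parallel to $e$ are at least $2r/n$ apart.

Now $\operatorname{supp}_r(S)$ is the union of the sets $F_{\pm e,n}$, with $n\in\mathbb N$ and $e$ running through any orthonormal basis. Hence $\operatorname{nsupp}(S)$ is a Borel set. A nondegenerate Gaussian measure is a product measure in a suitable orthonormal basis, so by Fubini's theorem it vanishes on $\operatorname{supp}_r(S)$. ■

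**Lemma 2.2** *Let $S$ be $r$-prox-regular and $z\in\operatorname{nsupp}(S)$. For every finite-dimensional subspace $V$ and every $\varepsilon>0$, there is a unit vector $u\in V^\perp$ such that*
$$\langle u,x-z\rangle\le\varepsilon+\frac1r\|x-z\|^2\quad\text{for all }x\in S.$$

**Proof.** Take $p_n\notin S$ with $p_n\to z$ and $d_S(p_n)<r$. Put $z_n:=\operatorname{proj}_S(p_n)$ and $u_n:=(p_n-z_n)/\|p_n-z_n\|$. Then $\theta_n:=\|z_n-z\|\to0$. By (2.2), every weak cluster point of $(u_n)$ lies in $N^P(S;z)$, so $u_n\to0$ weakly.

Consequently the normalized projection $u_n'$ of $u_n$ onto $V^\perp$ is defined for large $n$, and $\eta_n:=\|u_n'-u_n\|\to0$. For $x\in S$ and $s:=\|x-z\|$ we get
$$\langle u_n',x-z\rangle\le\eta_ns+\theta_n+\frac{(s+\theta_n)^2}{2r}\le\frac{s^2}r+\frac r2\Big(\eta_n+\frac{\theta_n}r\Big)^2+\theta_n+\frac{\theta_n^2}{2r}.$$
It suffices to take $u:=u_n'$ with $n$ large. ■

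## 3 A prox-regular set with many non-support points

A closed convex set with nonempty interior is supported at all its boundary points. A closed convex subset of $X$ with empty interior is Haar null [8]. In both cases the non-support points form a Haar null set. For recent structural results on prox-regular sets in Hilbert spaces, including the equality of their topological and Hausdorff dimensions, see M. Rmoutil and L. Zajíček [12]. This section shows that their behavior with respect to measure is very different from that of convex sets.

### 3.1 Construction and prox-regularity

Fix an orthonormal basis $\{e_j,f_j:j\in\mathbb N\}$ of $X$, and let $Z$ be the closed span of the $f_j$. Write $x(j):=\langle x,e_j\rangle$. Let $P_j$ be the orthogonal projection onto the closed span of $\{e_i:i\ge j\}$, and put
$$X_j:=\operatorname{span}\{e_i,f_i:i<j\}.$$

Choose $c_j\in X_j$ so that every tail of $(c_j)$ is dense in $X$. For instance, list the finite rational combinations of basis vectors, each infinitely often, and project the $j$-th term onto $X_j$. Note that
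$$\|x-c_j\|\ge\|P_jx\|\quad\text{for all }x\in X.\tag{3.1}$$

The function $\tau(t):=\frac12(\sqrt{1+t^2}-1)$ is an increasing $\frac12$-Lipschitz bijection of $[0,+\infty[$, and $1/\tau(t)\le(4+2t)/t^2$. Hence, for all $t,R>0$,
$$\frac1{\tau(t)^2}\le\frac{(4+2R)^2}{t^4}+\frac1{\tau(R)^2},\qquad\text{in particular}\qquad\frac1{\tau(t)^2}\le\frac{36}{t^4}+25.\tag{3.2}$$

We define
$$w_j(x):=2^{-j}+\tau(\|x-c_j\|),\qquad G(x):=\sum_{j=1}^\infty\frac{x(j)^2}{w_j(x)^2},\qquad S_0:=\{G\le1\}.$$
The function $G:X\to[0,+\infty]$ is lower semicontinuous and vanishes on $Z$, so $S_0$ is closed and nonempty. Membership in $S_0$ means that $P_1x$ lies in an ellipsoid whose semi-axes $w_j(x)$ depend on $x$. The next two lemmas control this dependence.

**Lemma 3.1** *For every $x\in X$ and every $a$ in the closed unit ball of $\ell^2$, one has*
$$d_{S_0}(x)\le2\Big(\sum_j\big(x(j)-a_jw_j(x)\big)^2\Big)^{1/2}.$$

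**Proof.** We may assume that the sum is finite, so that $(a_jw_j(x))_j\in\ell^2$. Each $w_j$ is $\frac12$-Lipschitz. Therefore
$$\Phi(y):=x-P_1x+\sum_ja_jw_j(y)e_j$$
defines a $\frac12$-contraction of $X$. Its fixed point $y$ satisfies $G(y)=\|a\|^2\le1$ and $\|y-x\|\le2\|\Phi(x)-x\|$. ■

**Lemma 3.2** *For all $m,h\in X$ and $j\in\mathbb N$, the number*
$$W_j:=\Big(\frac{w_j(m+h)^2+w_j(m-h)^2}2\Big)^{1/2}$$
*satisfies $w_j(m)\le W_j\le w_j(m)+\frac34\|h\|^2$.*

**Proof.** The Hessian of $w_j$ lies everywhere between $0$ and $\frac12\mathrm{Id}$. In particular $w_j$ is convex, which gives the first inequality.

Put $w:=w_j(m)$ and $s:=\sqrt{1+\|m-c_j\|^2}$. Then
$$\|\nabla w_j(m)\|^2=\frac{s^2-1}{4s^2}\le\frac{s-1}2\le w.$$
With $\beta:=\langle\nabla w_j(m),h\rangle$ and $\eta:=\|h\|^2/4$, we thus have $\beta^2\le4\eta w$ and $0<w_j(m\pm h)\le w+\eta\pm\beta$. Hence
$$W_j^2\le(w+\eta)^2+\beta^2\le(w+3\eta)^2.\qquad■$$

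**Proposition 3.1** *The set $S_0$ is $\frac1{10}$-prox-regular and has empty interior. Moreover, $\{G<1\}\subset\operatorname{nsupp}(S_0)$.*

**Proof.** Let $x=m+h$ and $x'=m-h$ belong to $S_0$. The Cauchy-Schwarz inequality gives
$$m(j)^2\le\frac12\Big(\frac{x(j)^2}{w_j(x)^2}+\frac{x'(j)^2}{w_j(x')^2}\Big)W_j^2.$$
So $a_j:=m(j)/W_j$ defines a point of the closed unit ball of $\ell^2$. By Lemma 3.2,
$$|m(j)-a_jw_j(m)|=|a_j|\,(W_j-w_j(m))\le\tfrac34|a_j|\,\|h\|^2.$$
Lemma 3.1 yields $d_{S_0}(m)\le\frac32\|h\|^2=\frac38\|x-x'\|^2$. The prox-regularity follows from Lemma 2.1(a).

Next, let $x\in X$ and $\varepsilon>0$. Choose $j$ with $\|c_j-x\|<\varepsilon$ and $2^{-j}<\varepsilon/2$. The point $p:=c_j+\varepsilon e_j$ satisfies $w_j(p)<\varepsilon=p(j)$, so $p\in B(x,2\varepsilon)\setminus S_0$. Thus $S_0$ has empty interior.

Finally, let $G(x)<1$ and suppose that $N^P(S_0;x)$ contains a unit vector $v$. Put $b_j:=x(j)/w_j(x)$ and fix $n$ such that
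$$\theta:=2\|P_nv\|+\Big(\sum_{j\ge n}b_j^2\Big)^{1/2}<1.$$
For $t>0$ define $a_j:=(x+tv)(j)/w_j(x+tv)$ if $j<n$, and $a_j:=b_j$ if $j\ge n$. Since $\|b\|<1$, we have $\|a\|\le1$ for small $t$.

The number $(x+tv)(j)-a_jw_j(x+tv)$ vanishes for $j<n$. For $j\ge n$ its modulus is at most $t|v(j)|+t|b_j|/2$. Lemma 3.1 then gives $d_{S_0}(x+tv)\le\theta t$ for small $t$, which contradicts $d_{S_0}(x+tv)=t$. ■

### 3.2 Size of the set of non-support points

For a Borel measure $\mu$ on $X$, put $h_\mu(t):=\sup_{c\in X}\mu(B(c,t))$. Our measure estimates rest on the following lemma. Terms with zero numerator are omitted from all sums.

**Lemma 3.3** *Let $\mu$ be $\sigma$-finite, $(y_j)\subset X$, $b\in\ell^2$ and $\gamma\ge1$. With $t_j:=(\sum_{i\ge j}b_i^2)^{1/2}$, one has*
$$\int\sum_j\frac{b_j^2}{\max(\|p-y_j\|,t_j^\gamma)^4}\,d\mu(p)\le4\int_0^\infty h_\mu(t)\min(t^{2/\gamma},\|b\|^2)\,\frac{dt}{t^5}.$$

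**Proof.** Use the identity $\max(\rho,s)^{-4}=4\int_s^\infty\mathbf 1_{\{\rho<t\}}t^{-5}dt$ and Tonelli's theorem. The left-hand side is then at most
$$4\int_0^\infty h_\mu(t)\Big(\sum_{j:\,t_j^\gamma<t}b_j^2\Big)\frac{dt}{t^5}.$$
The inner sum equals $t_l^2$, where $l$ is the first index with $t_l^\gamma<t$. It is therefore at most $\min(t^{2/\gamma},\|b\|^2)$. ■

We can now prove the main result.

**Theorem 3.1** *Let $r>0$, and let $Z$ be a closed subspace of $X$ of infinite dimension and infinite codimension. There is an $r$-prox-regular set $S$ with empty interior such that the following hold.*

*(a) The set $\operatorname{nsupp}(S)$ contains a translate of every compact subset of $X$. In particular, it is not Haar null.*

*(b) For every three-dimensional subspace $E\subset Z$ and every $x\in X$, one has, with an absolute constant $C$,*
$$\lambda_3\big((x+E)\setminus\operatorname{nsupp}(S)\big)\le C\big(r^2d_Z(x)+d_Z(x)^3\big).$$

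*(c) For every bounded Borel subset $D$ of any three-dimensional affine subspace of $X$, one has*
$$\lambda_3\{p\in D:p+z\notin\operatorname{nsupp}(S)\}\to0\quad\text{as }\|z\|\to\infty\text{ with }z\in Z.$$

**Proof.** Choose the basis so that the $f_j$ span $Z$, and set $S:=10rS_0$. By scaling and Proposition 3.1, it suffices to prove the three assertions with $r=1/10$ and with $\{G<1\}$ in place of $\operatorname{nsupp}(S)$.

(a) Let $K$ be nonempty and compact. Choose $n_1<n_2<\cdots$ with $\max_{k\in K}\|P_{n_l}k\|^2\le8^{-l}$. Put $\omega_j:=2^{1-l}$ for $n_l\le j<n_{l+1}$, and $\omega_j:=2+2\max_{k\in K}\|k\|$ for $j<n_1$. Then $(\omega_j)$ is nonincreasing, tends to $0$, and
$$\sum_jk(j)^2/\omega_j^2\le\tfrac12\quad\text{for all }k\in K.$$

Let $Q_j$ be the orthogonal projection onto the closed span of $\{f_i:i\ge j\}$. The sequence
$$s_j:=\tau^{-1}(\omega_j)+\max_{k\in K}\|Q_jk\|$$
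is nonincreasing and tends to $0$. Hence $z:=\sum_j(s_j^2-s_{j+1}^2)^{1/2}f_j$ satisfies $\|Q_jz\|=s_j$. For $k\in K$ we obtain
$$\|k+z-c_j\|\ge\|Q_j(k+z)\|\ge\tau^{-1}(\omega_j).$$
Thus $w_j(k+z)\ge\omega_j$ and $G(k+z)\le1/2$.

(b) Put $T:=d_Z(x)=\|P_1x\|$. If $T=0$, then $G$ vanishes on $x+E$. Otherwise let $R:=\tau^{-1}(2T)\le1+4T$. For $p\in x+E$ we have $p(j)=x(j)$, so (3.1) and (3.2) give
$$G(p)\le(6+8T)^2H(p)+\frac14,\qquad H(p):=\sum_j\frac{x(j)^2}{\max(\|p-c_j\|,\|P_jx\|)^4}.$$
Apply Lemma 3.3 with $\gamma=1$ to Lebesgue measure on $x+E$, for which $h_\mu(t)=4\pi t^3/3$. This gives
$$\int_{x+E}H\,d\lambda_3\le\frac{16\pi}3\int_0^\infty\min(t^2,T^2)\frac{dt}{t^2}=\frac{32\pi}3T.$$
By Markov's inequality, the measure of $(x+E)\cap\{G\ge1\}$ is at most $\frac{128\pi}9T(6+8T)^2$. This proves (b).

(c) We may assume that $D=\{v_0+q_1v_1+q_2v_2+q_3v_3:q\in[-1,1]^3\}$ with $v_1,v_2,v_3$ orthonormal. Put
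$$b_j:=2\Big(\sum_{i=0}^3v_i(j)^2\Big)^{1/2},\qquad t_j:=\Big(\sum_{l\ge j}b_l^2\Big)^{1/2}.$$
Then $|p(j)|\le b_j$ on $D$. The tails $\|P_jp\|$ now depend on $p$, and we first show that they are rarely much smaller than $t_j$:
$$\lambda_3\{p\in D:\|P_jp\|\le\delta t_j\}\le192\,\delta\quad\text{whenever }t_j>0,\ \delta>0.\tag{3.3}$$

Indeed, there is $i\in\{0,1,2,3\}$ with $\|P_jv_i\|\ge t_j/4$. Consider the affine function $\ell(q):=\langle p,P_jv_i\rangle/\|P_jv_i\|$, which satisfies $|\ell(q)|\le\|P_jp\|$. If one of the coefficients of $q_1,q_2,q_3$ in $\ell$ has modulus at least $t_j/24$, then Fubini's theorem gives (3.3). Otherwise $i=0$ and $|\ell|\ge t_j/8$ on the cube. The set in (3.3) is then empty for $\delta<1/8$, while the bound is trivial for $\delta\ge1/8$.

For $n\in\mathbb N$ let $I_n$ be the finite set $\{j:2^{-n-1}<t_j\le2^{-n}\}$, and let
$$D_n:=\{p\in D:\|P_jp\|<t_j^{3/2}\text{ for some }j\in I_n\}.$$
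If $p\in D_n$ and $l:=\max I_n$, then $\|P_lp\|\le2^{-3n/2}\le2^{1-n/2}t_l$. So (3.3) gives $\lambda_3(D_n)\le384\cdot2^{-n/2}$.

Fix $\varepsilon>0$. Choose $N$ such that $\Omega:=\bigcup_{n\ge N}D_n$ has measure at most $\varepsilon$. Then choose $J$ such that
$$t_J\le2^{-N}\quad\text{and}\quad768\pi\,t_J^{1/2}+200\,t_J^2\le\varepsilon.$$
For $j\ge J$, $p\in D\setminus\Omega$ and $z\in Z$, inequality (3.1) gives $\|p+z-c_j\|\ge\|P_jp\|\ge t_j^{3/2}$.

Let $G_J$ be the part of the series $G$ with indices $j\ge J$. We use (3.2), and then Lemma 3.3 with $\gamma=3/2$, $y_j=c_j-z$ and the sequence $(b_j)_{j\ge J}$:
$$\int_{D\setminus\Omega}G_J(p+z)\,d\lambda_3(p)\le192\pi\int_0^\infty\min(t^{4/3},t_J^2)\frac{dt}{t^2}+200\,t_J^2=768\pi\,t_J^{1/2}+200\,t_J^2.$$
Consequently, for every $z\in Z$, the set $\{p\in D:G_J(p+z)\ge1/2\}$ has measure at most $3\varepsilon$. The finitely many terms of $G(p+z)$ with $j<J$ tend to $0$ uniformly on $D$ as $\|z\|\to\infty$ in $Z$. This completes the proof. ■

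**Corollary 3.1** *Let $S$ and $Z$ be as in Theorem 3.1, and let $z\in Z\setminus\{0\}$. The meager set*
$$M:=\bigcup_{n\in\mathbb N}\big(\operatorname{nsupp}(S)-nz\big)$$
*has full Lebesgue measure in every affine subspace of finite dimension at least three. It also has full measure for every nondegenerate Gaussian measure on $X$.*

**Proof.** By Theorem 3.1(c), the Borel set $X\setminus M$ is null in every three-dimensional affine subspace. Both assertions follow from Fubini's theorem, applied to three coordinates. ■

In contrast, the support points of the same translates form a null set for every nondegenerate Gaussian measure, by Remark 2.1.

## 4 The critical dimension

A translate $x+K$ meets $\operatorname{nsupp}(S)$ exactly when $x\in\operatorname{nsupp}(S)-K$. This suggests the following terminology.

**Definition 4.1** *A nonempty compact set $K\subset X$ has the avoidance property if $\operatorname{nsupp}(S)-K$ is nowhere dense for every uniformly prox-regular set $S\subset X$.*

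**Remark 4.1** If only convex sets were allowed, every compact set would qualify. Indeed, let $C$ be closed and convex with $\operatorname{nsupp}(C)\ne\emptyset$. The proof of Lemma 2.2 provides unit normals $u_n\to0$ weakly, at points forming a convergent sequence. Hence $\sup_{C-K}\langle u_n,\cdot\rangle\to0$. Since $\langle u_n,x+\varepsilon u_n\rangle\to\varepsilon$ for all $x$ and $\varepsilon>0$, the closed set $C-K$ has empty interior. ■

A change of behavior between dimensions two and three is familiar from the study of porous sets in Hilbert spaces [6]. As we recall it, [7] reaches test cubes of dimension three for unions of balls, and reports an argument of D. Preiss that excludes dimension two. We therefore claim no novelty for the case of planes, nor for the device of successive orthogonal displacements used in the next lemma. Our purpose is to treat general compact sets and to show that the resulting bounds are sharp within the class of prox-regular sets.

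**Lemma 4.1** *Let $S$ be $r$-prox-regular, let $K$ be compact, and put $\kappa:=r/200$. Assume that for each $n\in\mathbb N$ there is a finite covering*
$$K\subset\bigcup_{j=1}^mB[k_j,d_j],\qquad d_j:=\frac{\kappa}{\sqrt{n+j}}.$$
*Then $\operatorname{nsupp}(S)-K$ is nowhere dense.*

**Proof.** Let $\Sigma$ be the closure of $\operatorname{nsupp}(S)$. The set $\Sigma-K$ is closed, so it suffices to show that its complement is dense. Fix $y_0\in X$ and $n\in\mathbb N$, take the corresponding covering, and put $a_j:=\kappa/(n+j+1)$. Note that
$$\sum_{i\ge j}a_i^2\le d_j^2\le2\kappa a_j.\tag{4.1}$$

We construct orthonormal vectors $u_1,\dots,u_m$ and set $y_j:=y_{j-1}+a_ju_j$. At step $j$, consider the ball $B_j:=B(y_{j-1}+k_j,3d_j)$.

*Case 1: $B_j$ misses $\operatorname{nsupp}(S)$.* Take any unit vector $u_j$ orthogonal to the previous ones.

*Case 2: there is $z_j\in B_j\cap\operatorname{nsupp}(S)$.* Choose a finite-dimensional subspace $V$ containing $u_1,\dots,u_{j-1}$ and $y_{j-1}-z_j$, and such that $d_V\le a_j/4$ on $K$. Let $u_j\in V^\perp$ be given by Lemma 2.2 at $z_j$ with $\varepsilon=a_j/4$.

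Now take $k\in K$, choose $j$ with $\|k-k_j\|\le d_j$, and put $p:=y_m+k$. By (4.1), $\|p-y_{j-1}-k_j\|\le2d_j$. In Case 1, $p\in B_j$ and hence $p\notin\Sigma$.

In Case 2 we have $\|p-z_j\|\le5d_j$ and
$$\langle u_j,p-z_j\rangle=a_j+\langle u_j,k\rangle\ge\tfrac34a_j.$$
If $p$ were in $S$, the choice of $u_j$ and (4.1) would give
$$\langle u_j,p-z_j\rangle\le\frac{a_j}4+\frac{25d_j^2}r\le\frac{a_j}2.$$
So $p\notin S$, and again $p\notin\Sigma$.

Therefore $y_m\notin\Sigma-K$. Since $\|y_m-y_0\|\le\kappa/\sqrt{n+1}$ and $n$ is arbitrary, the lemma follows. ■

**Theorem 4.1** *A nonempty compact set $K\subset X$ has the avoidance property in each of the following cases:*

*(a) $\mathcal H^2(K)<+\infty$;*

*(b) some finite Borel measure $\mu$ on $X$ satisfies $\displaystyle\int_0^1\inf_{k\in K}\mu(B(k,t))\,\frac{dt}{t^3}=+\infty$.*

**Proof.** Fix an $r$-prox-regular set $S$ and keep the notation of Lemma 4.1.

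(a) The restriction of $\mathcal H^2$ to $K$ is a finite Borel measure that vanishes on points. So $K$ is a finite union of compact sets of measure less than $\kappa^2/2$. A finite union of nowhere dense sets is nowhere dense, and we may therefore assume $\mathcal H^2(K)<\kappa^2/2$.

Given $n$, compactness provides a covering of $K$ by finitely many nonempty open sets whose diameters satisfy
$$\frac{\kappa}{\sqrt{2n}}\ge\delta_1\ge\dots\ge\delta_m,\qquad\sum_j\delta_j^2\le\frac{\kappa^2}2.$$
Then $\delta_j^2\le\kappa^2/(2\max(n,j))\le d_j^2$, and Lemma 4.1 applies.

(b) Given $n$, choose successively $k_j\in K\setminus\bigcup_{i<j}B[k_i,d_i]$ for as long as possible. Suppose that this never stops. The balls $B(k_j,d_j/2)$ are pairwise disjoint. The function $g(t):=\inf_{k\in K}\mu(B(k,t))$ is bounded and nondecreasing, so
$$\mu(X)\ge\sum_{j\ge1}g(d_j/2)\ge\int_{n+1}^\infty g\Big(\frac\kappa{2\sqrt s}\Big)ds=\frac{\kappa^2}2\int_0^{d_1/2}g(t)\frac{dt}{t^3}=+\infty.$$
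This is impossible. The process thus stops, and it yields the covering required in Lemma 4.1. ■

In the opposite direction, the construction of Section 3 can be adapted to $K$.

**Theorem 4.2** *Let $K\subset X$ be a compact set carrying a Borel probability measure $\mu$ with*
$$\int_0^1h_\mu(t)\,\frac{dt}{t^3}<+\infty.$$
*Then for every $r>0$ there is an $r$-prox-regular set $S$ with empty interior such that $\operatorname{nsupp}(S)-K$ is a neighborhood of $0$.*

**Proof.** The assumption is invariant under dilations, so we may take $r=1/10$. An orthonormal sequence tends to $0$ uniformly on $K$, when viewed as a sequence of linear functionals. We can therefore label an orthonormal basis as $\{e_j,f_j:j\in\mathbb N\}$ so that $|k(j)|\le4^{-j}$ for all $k\in K$. In particular $\|P_jk\|\le2^{-j}$. Let $S:=S_0$ be built on this basis.

For $x\in X$ and $k\in K$, put
$$\rho_j:=\max(\|x+k-c_j\|,\|P_jx\|).$$
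By (3.1), $\rho_j\le\|x+k-c_j\|+2^{-j}$. Hence $w_j(x+k)\ge\tau(\rho_j)$. Using also $w_j\ge2^{-j}$ and (3.2), we obtain
$$G(x+k)\le2\sum_j4^jk(j)^2+2\sum_j\frac{x(j)^2}{\tau(\rho_j)^2}\le\frac23+50\|x\|^2+72\sum_j\frac{x(j)^2}{\rho_j^4}.$$
Lemma 3.3, with $\gamma=1$ and $y_j=c_j-x$, gives
$$\int_KG(x+k)\,d\mu(k)\le\frac23+50\|x\|^2+288\int_0^\infty h_\mu(t)\min(t^2,\|x\|^2)\frac{dt}{t^5}.$$

Since $h_\mu\le1$, the function $h_\mu(t)t^{-3}$ is integrable on $]0,+\infty[$. By dominated convergence, the right-hand side tends to $2/3$ as $x\to0$. So for each $x$ near $0$ there is $k\in K$ with $G(x+k)<1$. By Proposition 3.1, $x+k\in\operatorname{nsupp}(S)$. ■

**Corollary 4.1** *Let $K\subset X$ be nonempty and compact, and let $E$ be a finite-dimensional subspace of $X$.*

*(a) The set $K$ has the avoidance property if its Hausdorff dimension is less than two. It does not if this dimension is greater than two.*

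*(b) Assume that $K$ carries a Borel probability measure $\mu$ such that, for some nondecreasing function $g$ and some constant $L\ge1$,*
$$L^{-1}g(t)\le\mu(B(k,t))\le Lg(t)\quad\text{for all }k\in K,\ t\in\,]0,1].$$
*Then $K$ has the avoidance property if and only if $\int_0^1g(t)t^{-3}dt=+\infty$.*

*(c) If $\dim E\le2$, then for every $r$-prox-regular set $S$ the inclusion*
$$(x+E)\cap\operatorname{bdry}S\subset\operatorname{supp}_r(S)$$
*holds for all $x$ in a residual subset of $X$. If $\dim E\ge3$, there is an $r$-prox-regular set $S$ for which it holds for no $x\in X$.*

**Proof.** (a) The first assertion follows from Theorem 4.1(a). For the second, choose $\alpha>2$ with $\mathcal H^\alpha(K)>0$. Frostman's lemma for compact metric spaces ([5], [9, Theorem 8.17]) gives a Borel probability measure $\mu$ on $K$ with $h_\mu(t)=O(t^\alpha)$ as $t\to0$. Theorem 4.2 then applies.

(b) We have $h_\mu(t)\le Lg(2t)$ for $t\le1/2$. It remains to combine Theorems 4.1(b) and 4.2.

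(c) A subspace of dimension at most two is a countable union of compact sets of finite $\mathcal H^2$ measure, so Theorem 4.1(a) gives the first assertion. For the second, apply Theorem 3.1(b) with $Z\supset E$ to a three-dimensional subspace of $E$. ■

These results do not give a criterion for every compact set of Hausdorff dimension exactly two.

## 5 Comparison with ball separation

Geometrically, the quadratic separation in [1, Theorem 4.3 and Proposition 4.2] is a separation by balls. Nowhere dense complements of unions of congruent open balls are examples of the ball small sets of D. Preiss and L. Zajíček [11], and by [7] they can be large in measure. One might hope to obtain Corollary 3.1 by covering such a set with boundaries of prox-regular sets. We show that this is impossible for the direct analogue of $S_0$.

With the notation of Subsection 3.1, let
$$A:=\{x\in X:|x(j)|\le\|x-c_j\|^2\text{ for all }j\}.$$
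This is the complement of the union of the balls $B(c_j\pm\frac12e_j,\frac12)$. It is closed and contains $Z$. It is nowhere dense, because $c_j+\varepsilon e_j\notin A$ for $0<\varepsilon<1$.

**Proposition 5.1** *The set $A$ is not contained in any countable union of boundaries of uniformly prox-regular sets.*

**Proof.** Suppose the contrary. By Baire's theorem in $A$, there are $r>0$, an $r$-prox-regular set $S$ and an open set $U$ with $\emptyset\ne A\cap U\subset\operatorname{bdry}S$.

We first find a non-support point of $S$. Take $x\in A\cap U$ and let $x^n$ be its projection onto $X_n$. Choose $n$ and $\theta>\|x-x^n\|$ so that $z:=x^n+\theta f_n$ lies in $U$ and differs from every $c_j$. For $j<n$ we have $z(j)=x(j)$ and $\|z-c_j\|>\|x-c_j\|$, while $z(j)=0$ for $j\ge n$. So all the inequalities defining $A$ are strict at $z$.

If $h$ is a finite combination of basis vectors, only finitely many of these inequalities are nontrivial on the line $z+\mathbb Rh$. Hence $z+th\in A\cap U\subset S$ for small $|t|$, and every proximal normal to $S$ at $z$ is orthogonal to $h$. It follows that $z\in\operatorname{nsupp}(S)$.

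Fix $\eta\in\,]0,r[$ such that $B(z,\eta)\subset U$ and the inequalities of index $j<n$ hold on $B(z,\eta)$. Fix an integer $m>2/r$, and then $t>0$ such that, with $\rho:=\sqrt{t/m}$,
$$m(3+4/r)\,t\le\tfrac12\quad\text{and}\quad t+\rho<\eta.$$

Starting from $n_1:=n+1$, apply Lemma 2.2 with $V=X_{n_i}$ and $\varepsilon=t^2$. Approximate the resulting vector within $t$ by a unit vector $u_i\in X_{n_{i+1}}\cap X_{n_i}^\perp$, for some $n_{i+1}>n_i$. Doing this for $i=1,\dots,m^2$, we get
$$\langle u_i,s-z\rangle\le(3+4/r)\,t^2\quad\text{for all }s\in S\cap B[z,2t].$$
The $u_i$ have disjoint supports in the basis. So $v:=\frac1m\sum_iu_i$ is a unit vector with $|v(j)|\le1/m$ for all $j$. Moreover $\langle v,s-z\rangle\le t/2$ for all $s\in S\cap B[z,2t]$. Consequently
$$d_S(z+tv)\ge t/2.\tag{5.1}$$

Now put $N:=n_{m^2+1}$ and $p_\pm:=z+tv\pm\rho f_N$. These two points lie in $B(z,\eta)$, so they satisfy the inequalities of index $j<n$. For $n\le j<N$ we have
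$$|p_\pm(j)|\le t/m=\rho^2\le\|p_\pm-c_j\|^2,$$
since $z+tv-c_j\in X_N$ is orthogonal to $f_N$. For $j\ge N$ we have $p_\pm(j)=0$. Hence $p_\pm\in A\cap U\subset S$.

Lemma 2.1(b) now gives $d_S(z+tv)\le\rho^2/r=t/(mr)<t/2$, which contradicts (5.1). ■
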